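# A Short Regret Proof for Mixed-Effect Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effect Thompson sampling (meTS) explores a contextual bandit whose $K$ actions share $L$ latent effects. Aouali, Kveton, and Katariya bounded its Bayes regret using an action term and an effect term, each scaled by its own prior width. We give a short proof of their bound, with the same constants, that uses no posterior formulas. The posterior variances of the played actions are, up to the noise variance, the Cholesky pivots of one Gram matrix. A single inequality controls how the sum of pivots grows when a low-rank matrix is added, and applying it twice gives the two terms. The proof also tightens the constants, removes a condition number from the bound for general covariances, and extends to deeper hierarchies.

## 1 INTRODUCTION

In a *contextual bandit*, an agent repeatedly sees a *context*, picks an *action*, and collects a noisy *reward*. *Thompson sampling* (Thompson, 1933; Russo and Van Roy, 2014) picks the action that is best under a random draw from the posterior. When there are many actions, its success depends on a prior that lets them share information. Aouali et al. (2023) proposed such a prior, in which every *action parameter* is a noisy linear combination of a few *effect parameters*. For example, a movie mixes several genres and a drug mixes several components.

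Their main theorem bounds the Bayes regret of the resulting algorithm, meTS. Its strength is that the uncertainty about the effects is charged to the $dL$ effect coordinates only, and not to the $dK$ action coordinates. The usual linear bandit argument does not give this separation. To obtain it, Aouali et al. derive both levels of the posterior, decompose the marginal covariance, and track the change of two precision matrices in every round. We show that these computations can be avoided.

This paper contributes the following. **1)** We prove the theorem at full strength from the standard reduction of regret to variances and one elementary inequality for Cholesky pivots. Both are proved here. **2)** The same proof covers general prior covariances, with no dependence on their smallest eigenvalues. **3)** We extend it to matrix-valued mixing weights and to more than two levels (Appendix B).

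## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th standard basis vector of $\mathbb R^K$, and $\otimes$ for the Kronecker product. For symmetric matrices, $N\preceq M$ means that $M-N$ is positive semi-definite.

### 2.1 Mixed-Effect Linear Bandit

In round $t\in[n]$, the agent sees $X_t\in\mathbb R^d$, plays $A_t\in[K]$, and receives $Y_t$. Action $i$ has known mixing weights $b_i\in\mathbb R^L$, and we set $\Gamma_i=b_i^\top\otimes I_d$. The effect parameters $\Psi_*\in\mathbb R^{Ld}$, the action parameters $\theta_{*,i}\in\mathbb R^d$, and the rewards follow

$$
\begin{aligned}
\Psi_*&\sim\mathcal N(\mu_\Psi,\Sigma_\Psi),\\
\theta_{*,i}\mid\Psi_*&\sim\mathcal N(\Gamma_i\Psi_*,\Sigma_{0,i}),&& i\in[K],\\
Y_t\mid X_t,\theta_{*,A_t}&\sim\mathcal N(X_t^\top\theta_{*,A_t},\sigma^2),&& t\in[n].
\end{aligned}\tag{1}
$$

The action parameters are independent given $\Psi_*$, and the reward noise is drawn afresh in each round. Given the past interactions, $X_t$ is independent of the parameters. The *history* $H_t$ consists of $(X_j,A_j,Y_j)_{j<t}$ and the current context $X_t$.

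Let $\sigma,\sigma_0,\sigma_\Psi,\kappa_x>0$ and $\kappa_b=\max_i\|b_i\|^2$. We assume that, for all $i$ and $t$,

$$
\Sigma_{0,i}\preceq\sigma_0^2I_d,\qquad \Sigma_\Psi\preceq\sigma_\Psi^2I_{Ld},\qquad \|X_t\|^2\le\kappa_x. \tag{2}
$$

Stack the $\theta_{*,i}$ into $\Theta_*\in\mathbb R^{Kd}$ and the $\Gamma_i$ into $\Gamma\in\mathbb R^{Kd\times Ld}$. Then $\Theta_*$ is Gaussian with covariance

$$
\Sigma=\operatorname{diag}(\Sigma_{0,1},\dots,\Sigma_{0,K})+\Gamma\Sigma_\Psi\Gamma^\top\preceq\sigma_0^2I_{Kd}+\sigma_\Psi^2\Gamma\Gamma^\top. \tag{3}
$$

The mean reward of action $i$ in round $t$ is $\phi_{t,i}^\top\Theta_*$, where $\phi_{t,i}=e_i\otimes X_t$. Since $\Gamma^\top\phi_{t,i}=b_i\otimes X_t$ and $\Gamma_i\Gamma_i^\top=\|b_i\|^2I_d$, we have

$$
\|\phi_{t,i}\|^2\le\kappa_x,\qquad \|\Gamma^\top\phi_{t,i}\|^2\le\kappa_x\kappa_b,\qquad \operatorname{tr}(\Gamma^\top\Gamma)\le dK\kappa_b. \tag{4}
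$$

### 2.2 Notion of Optimality

Let $A_{t,*}=\arg\max_i\phi_{t,i}^\top\Theta_*$. Here and below, ties go to the smallest index. The *Bayes regret* is

$$
\mathcal{BR}(n)=\mathbb E\Big[\sum_{t=1}^n(\phi_{t,A_{t,*}}-\phi_{t,A_t})^\top\Theta_*\Big].
$$

## 3 ALGORITHM

In round $t$, meTS (Aouali et al., 2023) performs three steps.

1. Draw $\Psi_t$ from the law of $\Psi_*$ given $H_t$.
2. Independently for each $i$, draw $\theta_{t,i}$ from the law of $\theta_{*,i}$ given $H_t$ and $\Psi_*=\Psi_t$.
3. Play $A_t=\arg\max_iX_t^\top\theta_{t,i}$.

We need only two standard consequences of Bayes' rule.

**(A) Adaptivity does not change the posterior.** The conditional laws of the contexts and actions given the past do not involve the parameters, so they cancel in Bayes' rule. Hence the law of $\Theta_*$ given $H_t$ is the posterior of a Gaussian linear regression in which the features $(\phi_{j,A_j})_{j<t}$ are treated as fixed. It is Gaussian, and its covariance depends only on these features and is $\preceq\Sigma$.

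**(B) The sample is exact.** Given $\Psi_*$, both the prior and the likelihood factor over actions. So $(\theta_{t,i})_{i\in[K]}$ is a draw from the posterior of $\Theta_*$. Therefore, given $H_t$, the action $A_t$ is independent of $\Theta_*$ and has the same law as $A_{t,*}$.

## 4 ANALYSIS

We state the bound, compare our argument with the original one, and outline it. The complete proof is in Appendix A.

### 4.1 Main Result

Let $v_{\rm A}=\kappa_x\sigma_0^2$ and $v_{\rm E}=\kappa_x\kappa_b\sigma_\Psi^2$. These bound the prior variance that the action level and the effect level contribute to a mean reward.

**Theorem 1.** *In model (1), under (2), meTS satisfies for every $\delta\in(0,1)$*

$$
\mathcal{BR}(n)\le\sqrt{2n\big(\mathcal R^{\rm A}(n)+\mathcal R^{\rm E}(n)\big)\log(1/\delta)}+cn\delta,
$$

*where $c=K\sqrt{2(v_{\rm A}+v_{\rm E})/\pi}$ and*

$$
\begin{aligned}
\mathcal R^{\rm A}(n)&=dKc_{\rm A}\log(1+\tau_{\rm A}),& c_{\rm A}&=\frac{v_{\rm A}}{\log(1+v_{\rm A}/\sigma^2)},& \tau_{\rm A}&=\frac{nv_{\rm A}}{d\sigma^2},\\
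\mathcal R^{\rm E}(n)&=dLc_{\rm E}\log(1+\tau_{\rm E}),& c_{\rm E}&=\frac{v_{\rm E}(1+v_{\rm A}/\sigma^2)}{\log(1+v_{\rm E}/\sigma^2)},& \tau_{\rm E}&=\frac{K\kappa_b\sigma_\Psi^2}{\sigma_0^2+\sigma^2/(n\kappa_x)}.
\end{aligned}
$$

If $\kappa_b=0$, then $c_{\rm E}$ is defined by continuity. For $\Sigma_{0,i}=\sigma_0^2I_d$ and $\Sigma_\Psi=\sigma_\Psi^2I_{Ld}$, this is exactly Theorem 1 of Aouali et al. (2023). Their version for general covariances has extra condition-number factors and also follows (Appendix A.4).

The proof gives slightly more. One may replace $\tau_{\rm A}$ by $\tau_{\rm A}/K$, $\tau_{\rm E}$ by $\tau_{\rm E}/L$, and $c$ by $c/2$.

### 4.2 Benefits of Pivots

One could view (1) as a linear bandit in $\mathbb R^{Kd}$ and bound the sum of posterior variances by one log-determinant. This places the constant $(v_{\rm A}+v_{\rm E})/\log(1+(v_{\rm A}+v_{\rm E})/\sigma^2)$ in front of all $dK$ directions. When $\sigma_\Psi$ is large, that constant is far above $c_{\rm A}$. The difficulty in Theorem 1 is thus to give each level its own constant.

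The original proof does so in parameter space, where the two levels have different dimensions and different updates. We work with $n\times n$ reward covariances, where each level is just a summand. This changes the proof as follows.

| Aouali et al. (2023) | This paper |
|---|---|
| Closed forms of both posteriors, by Gaussian integration and the Woodbury identity | Not needed |
| Explicit total covariance decomposition | Adding and subtracting a sum of pivots |
| Eigenvalue bounds for products of posterior covariances | A pivot is at most its diagonal entry |
| Sherman–Morrison update of the effect precision, and a separate telescoping argument for each level | Lemma 2, used twice |

### 4.3 Sketch of the Regret Proof

Let $s_{t,i}^2=\operatorname{var}[\phi_{t,i}^\top\Theta_*\mid H_t]$. By a standard argument (Lemma 1), it suffices to bound $\sum_ts_{t,A_t}^2$. Let $\Phi\in\mathbb R^{n\times Kd}$ have rows $\phi_{t,A_t}^\top$, and add the sources of randomness one at a time:

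$$
M_0=\sigma^2I_n,\qquad M_1=M_0+\sigma_0^2\Phi\Phi^\top,\qquad M_2=M_1+\sigma_\Psi^2\Phi\Gamma\Gamma^\top\Phi^\top. \tag{5}
$$

The $t$-th Cholesky pivot of a covariance matrix is the error variance in predicting coordinate $t$ from the earlier ones. With $P(M)$ denoting the sum of the pivots of $M$, this gives

$$
\sum_{t=1}^ns_{t,A_t}^2\le\big[P(M_1)-P(M_0)\big]+\big[P(M_2)-P(M_1)\big]. \tag{6}
$$

Lemma 2 bounds each bracket by a rank, a trace, and the diagonals of the two matrices involved. The ranks are at most $dK$ and $dL$. The first bracket does not contain $\sigma_\Psi$, which is why the action term does not either.

## 5 RELATED WORK

Theorem 1 is due to Aouali et al. (2023), who build on the total variance decomposition of Hong et al. (2022a). The idea of splitting the variance by level comes from these works. For isotropic priors, the summands of the two brackets in (6) equal their two variance terms. Our contribution is to bound both by one inequality without computing either. The thesis of Aouali (2026) restates the theorem in the same two-term form. The comparison in Section 4.2 is with the 2023 proof, the only proof of this theorem that we have examined.

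Lemma 1 follows Russo and Van Roy (2014), and a version of it appears in Hong et al. (2022a). For $N=\sigma^2I$, Lemma 2 is the familiar elliptical potential or information gain argument (Dani et al., 2008; Srinivas et al., 2010; Abbasi-Yadkori et al., 2011). Our version allows any positive definite baseline $N$. The facts about pivots and the logarithmic mean (Carlson, 1972) that we use are classical.

Log-determinants have also been split by level before. Krause and Ong (2011) bound the information gain of a sum of kernels. Basu et al. (2021) separate shared and task parameters by the chain rule for mutual information, and obtain a logarithm like the one in $\mathcal R^{\rm E}(n)$. Their conversion from information to regret depends on the marginal variance, which they reduce by forced exploration.

Other works prove bounds of a different form. Guan and Xiong (2024) improve regret bounds for multi-task hierarchical bandits. Zhu et al. (2026) move the prior scale in linear Gaussian bandits into an additive burn-in term. Hong et al. (2022b) and Aouali (2025) analyze trees and chains of latent variables through recursive posterior formulas.

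## 6 CONCLUSIONS

The regret bound of meTS follows from comparing the pivots of three nested matrices. The posterior formulas are needed to run the algorithm efficiently, but the analysis can do without them. Like the original theorem, our proof is limited to well-specified Gaussian models with linear rewards.

# Supplementary Materials

## A REGRET PROOFS

Sections A.1–A.3 prove Theorem 1. Section A.4 checks that it implies the general bound of Aouali et al. (2023).

### A.1 From Regret to Variances

**Lemma 1.** *Let $v$ and $V$ be constants such that, almost surely, $s_{t,i}^2\le v$ for all $t,i$ and $\sum_ts_{t,A_t}^2\le V$. Then for every $\delta\in(0,1)$,*

$$
\mathcal{BR}(n)\le\sqrt{2nV\log(1/\delta)}+Kn\delta\sqrt{v/(2\pi)}.
$$

*Proof.* Let $\beta=\sqrt{2\log(1/\delta)}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid H_t]$. By (A), given $H_t$ we can write $\phi_{t,i}^\top\Theta_*=m_i+\xi_i$ with $m_i$ fixed and $\xi_i\sim\mathcal N(0,s_{t,i}^2)$. By (B), $\mathbb E_t[m_{A_{t,*}}]=\mathbb E_t[m_{A_t}]$ and $\mathbb E_t[\xi_{A_t}]=0$. So the expected regret in round $t$ is

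$$
\mathbb E_t[\xi_{A_{t,*}}]\le\beta\,\mathbb E_t[s_{t,A_{t,*}}]+\sum_{i=1}^K\mathbb E_t\big[(\xi_i-\beta s_{t,i})_+\big].
$$

The first term equals $\beta\,\mathbb E_t[s_{t,A_t}]$ by (B). Each summand of the second is at most

$$
\frac{s_{t,i}}{\sqrt{2\pi}}\int_\beta^\infty xe^{-x^2/2}\,dx\le\delta\sqrt{v/(2\pi)}.
$$

Sum over $t$, take expectations, and use $\sum_ts_{t,A_t}\le\sqrt{nV}$, which holds by Cauchy–Schwarz. ∎

### A.2 Comparing Pivots

For a positive definite $n\times n$ matrix $M$ and $Z\sim\mathcal N(0,M)$, the $t$-th *pivot* is

$$
p_t(M)=\operatorname{var}[Z_t\mid Z_1,\dots,Z_{t-1}]=\min\{z^\top Mz:\ z_t=1,\ z_j=0\text{ for }j>t\}.
$$

The second equality holds because the best predictor in a Gaussian model is linear. The minimum shows that $0<p_t(M)\le M_{tt}$, and that $N\preceq M$ implies $p_t(N)\le p_t(M)$. By the Schur complement formula, $p_t(M)$ is the ratio of the leading principal minors of orders $t$ and $t-1$, so $\prod_tp_t(M)=\det M$. We set $P(M)=\sum_tp_t(M)$.

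The *logarithmic mean* of $u,w>0$ is $\operatorname{LM}(u,w)=\int_0^1u^{1-x}w^x\,dx$. It increases in both arguments, and evaluating the integral gives $w-u=\operatorname{LM}(u,w)\log(w/u)$.

**Lemma 2.** *Let $0\prec N\preceq M$, with $N_{tt}\le u$ and $M_{tt}\le w$ for all $t$. Let $r$ be a positive integer with $\operatorname{rank}(M-N)\le r$. Then*

$$
P(M)-P(N)\le r\operatorname{LM}(u,w)\log\Big(1+\frac{\operatorname{tr}\big(N^{-1}(M-N)\big)}{r}\Big).
$$

*Proof.* We have $p_t(N)\le u$, $p_t(M)\le w$, and $p_t(N)\le p_t(M)$. Thus

$$
P(M)-P(N)=\sum_{t=1}^n\operatorname{LM}\big(p_t(N),p_t(M)\big)\log\frac{p_t(M)}{p_t(N)}\le\operatorname{LM}(u,w)\log\frac{\det M}{\det N}.
$$

The last ratio is $\det(I+D)$ for $D=N^{-1/2}(M-N)N^{-1/2}\succeq0$. List the nonzero eigenvalues of $D$, padded with zeros to length $r$. Concavity of the logarithm gives $\log\det(I+D)\le r\log(1+\operatorname{tr}(D)/r)$, and $\operatorname{tr}(D)=\operatorname{tr}(N^{-1}(M-N))$. ∎

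### A.3 Regret Proof

*Proof of Theorem 1.* Fix a realization of $\Phi$. In a regression with this fixed design, prior covariance $\Sigma$, and noise variance $\sigma^2$, the observations have covariance $\sigma^2I_n+\Phi\Sigma\Phi^\top$. By (A), the variance of the $t$-th observation given the earlier ones is $\sigma^2+s_{t,A_t}^2$. With the matrices in (5), inequality (3) therefore gives

$$
\sigma^2+s_{t,A_t}^2=p_t(\sigma^2I_n+\Phi\Sigma\Phi^\top)\le p_t(M_2).
$$

Since $p_t(M_0)=\sigma^2$, summing over $t$ proves (6).

By (4), the diagonal entries of $M_0$, $M_1$, and $M_2$ are at most, respectively,

$$
u_0=\sigma^2,\qquad u_1=\sigma^2+v_{\rm A},\qquad u_2=u_1(1+v_{\rm E}/\sigma^2),
$$

where the last bound uses $u_1+v_{\rm E}\le u_2$. Note that $\operatorname{LM}(u_0,u_1)=c_{\rm A}$ and $\operatorname{LM}(u_1,u_2)=c_{\rm E}$.

**Action term.** The matrix $M_1-M_0$ has rank at most $dK$, and $\operatorname{tr}(M_0^{-1}(M_1-M_0))\le nv_{\rm A}/\sigma^2=d\tau_{\rm A}$. Lemma 2 gives

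$$
P(M_1)-P(M_0)\le dKc_{\rm A}\log(1+\tau_{\rm A}/K)\le\mathcal R^{\rm A}(n).
$$

**Effect term.** The matrix $M_2-M_1$ has rank at most $dL$. By the singular value decomposition of $\Phi$, the eigenvalues of $\Phi^\top M_1^{-1}\Phi$ are $x/(\sigma^2+\sigma_0^2x)$, where $x$ runs over the eigenvalues of $\Phi^\top\Phi$. This expression increases in $x$, and $x\le\operatorname{tr}(\Phi^\top\Phi)\le n\kappa_x$. Hence, by (4),

$$
\operatorname{tr}\big(M_1^{-1}(M_2-M_1)\big)=\sigma_\Psi^2\operatorname{tr}\big(\Gamma^\top\Phi^\top M_1^{-1}\Phi\Gamma\big)\le\frac{\sigma_\Psi^2\operatorname{tr}(\Gamma^\top\Gamma)}{\sigma_0^2+\sigma^2/(n\kappa_x)}\le d\tau_{\rm E}.
$$

Lemma 2 gives

$$
P(M_2)-P(M_1)\le dLc_{\rm E}\log(1+\tau_{\rm E}/L)\le\mathcal R^{\rm E}(n).
$$

Finally, (A), (3), and (4) give $s_{t,i}^2\le\phi_{t,i}^\top\Sigma\phi_{t,i}\le v_{\rm A}+v_{\rm E}$. Lemma 1 with $v=v_{\rm A}+v_{\rm E}$ and $V=\mathcal R^{\rm A}(n)+\mathcal R^{\rm E}(n)$ proves the theorem, with $c/2$ in place of $c$. ∎

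### A.4 General Covariances

Let $\lambda_{1,0}$ and $\lambda_{d,0}>0$ be the largest and smallest eigenvalues among all $\Sigma_{0,i}$, and let $\lambda_{1,\Psi}$ be the largest eigenvalue of $\Sigma_\Psi$. Then (2) holds with $\sigma_0^2=\lambda_{1,0}$ and $\sigma_\Psi^2=\lambda_{1,\Psi}$. The general bound in Appendix D.4 of Aouali et al. (2023) is the bound of Theorem 1 for these values, with two changes. Neither change can decrease it.

First, $v_{\rm E}$ is multiplied by $\lambda_{1,0}^2/\lambda_{d,0}^2\ge1$ in $c$ and $c_{\rm E}$. Both constants increase in $v_{\rm E}$, the latter because $c_{\rm E}=\operatorname{LM}(u_1,u_2)$.

Second, with $m=n\kappa_x/\sigma^2$, the factor $1/(\lambda_{1,0}+1/m)$ in $\tau_{\rm E}$ is replaced by

$$
\frac1{\lambda_{d,0}}-\frac1{\lambda_{1,0}^2(m+1/\lambda_{d,0})}\ \ge\ \frac1{\lambda_{d,0}}-\frac1{\lambda_{d,0}^2(m+1/\lambda_{d,0})}=\frac1{\lambda_{d,0}+1/m}\ \ge\ \frac1{\lambda_{1,0}+1/m}.
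$$

So Theorem 1 implies their general bound.

## B EXTENSIONS

### B.1 Matrix-Valued Mixing Weights

Let each $\Gamma_i$ be an arbitrary known $d\times Ld$ matrix, and let $\kappa_c$ be the largest squared operator norm among them. The proof uses the form of $\Gamma_i$ only through (4). Since $\|\Gamma_i^\top X_t\|^2\le\kappa_x\kappa_c$ and $\operatorname{tr}(\Gamma_i\Gamma_i^\top)\le d\kappa_c$, both (4) and Theorem 1 hold with $\kappa_c$ in place of $\kappa_b$. This recovers the bound in Appendix E.2 of Aouali et al. (2023).

### B.2 Deeper Hierarchies

**Proposition 1.** *Let $\Theta_*$ have any Gaussian prior with covariance $\Sigma\preceq S_1+\dots+S_q$. Suppose that $S_h\succeq0$ has rank at most $r_h\ge1$ and that $\phi_{t,i}^\top S_h\phi_{t,i}\le v_h$ for all $t,i$. Set $w_0=\sigma^2$ and $w_h=w_{h-1}+v_h$. Then exact Thompson sampling satisfies the bound of Lemma 1 with*

$$
v=\sum_{h=1}^qv_h,\qquad V=\sum_{h=1}^qr_h\operatorname{LM}(w_{h-1},w_h)\log\Big(1+\frac{nv_h}{r_h\sigma^2}\Big).
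$$

*Proof.* Properties (A) and (B) still hold, so $s_{t,i}^2\le v$. Put $M_0=\sigma^2I_n$ and $M_h=M_{h-1}+\Phi S_h\Phi^\top$. As in Appendix A.3, $\sum_ts_{t,A_t}^2\le P(M_q)-P(M_0)$. The diagonal entries of $M_h$ are at most $w_h$. Since $M_{h-1}\succeq\sigma^2I_n$, we have $\operatorname{tr}(M_{h-1}^{-1}(M_h-M_{h-1}))\le nv_h/\sigma^2$. Apply Lemma 2 to each consecutive pair and add. ∎

In the three-level model of Aouali et al. (2023, Appendix E.4), the centered $\Theta_*$ is a sum of linear images of three independent Gaussian vectors, of dimensions $Kd$, $Jd$, and $Ld$. For fixed $\sigma$, bounded $v_h$, and $\delta=1/n$, Proposition 1 gives regret $\tilde{\mathcal O}\big(\sqrt{nd(K+J+L)}\big)+\mathcal O(K)$, where $\tilde{\mathcal O}$ hides logarithmic factors. This is the three-term bound that they anticipated without proof.
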